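# The Worst-Case Learning Rate of a Data Market with One-Time Bayesian Traders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly the conditional prediction market of Waggoner, Frongillo and Abernethy learns when its participants maximize expected profit. The participants share a prior, hold one independent data point each, and trade once. For convex cost functions with bounded price sensitivity and budget, we show that the expected excess risk after $T$ trades, against hypotheses of bounded norm, is $O(T^{-1/3})$ for every prior. We then show that this rate is tight, even when every trader sees all earlier trades exactly. The hard instance is a high-dimensional least-squares problem with vector labels, on which the pooled data give excess risk $O(1/T)$. The slowdown requires uncertainty about the covariates: if their distribution is known, the market attains the usual $O(T^{-1/2})$ guarantee of a centralized learner.

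## 1 Introduction

Suppose a firm wants a predictor for examples $z=(x,y)$ drawn from an unknown distribution $P$. Given a loss $\ell$ and a hypothesis space $\mathcal F$, it would like to make

$$R_P(f)=\mathbb E_{z\sim P}\,\ell(f;z) \tag{1}$$

small, but the examples belong to other people. Waggoner, Frongillo and Abernethy [17], building on [1], proposed a market for this situation. The firm posts a hypothesis, participants modify it in turn, and each is paid the reduction in test loss due to her modification. The market is *conditional*, in that the cost of a trade depends on the test covariate $x$.

One goal of [17] is to predict almost as well as a learner who holds all the data. That paper and its sequel [8] establish guarantees on incentives, budget and privacy. They do not bound the risk of the hypothesis that profit-maximizing traders leave behind. Such a trader reveals only her preferred hypothesis, and the rest of what she knows leaves with her. This raises three questions.

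1. Can the market stall at a bad hypothesis while fresh data keep arriving?
2. If not, what is its learning rate under the worst prior?
3. When does it match the guarantee for pooled data?

We answer them for smooth convex costs with a bounded budget, and Bayesian traders who each trade once. The market cannot stall. Its worst-case rate against hypotheses of bounded norm, in unrestricted dimension, is $\Theta(T^{-1/3})$. It attains the centralized guarantee $O(T^{-1/2})$ whenever the distribution of $x$ is known. The same holds for classical markets, whose costs do not depend on $x$. Conditioning therefore has a polynomial cost in the worst case.

Earlier aggregation theorems for markets and related protocols use structure such as separable securities [13], exponential family beliefs [2], or substitutable signals [7]. Our traders also form a model of sequential social learning, where herding is a familiar danger [6] and rich action sets can avert it [11]. Kartik et al. [10] characterize eventual learning for general states and actions, and leave its speed open. Rates are known in particular models, including binary states [9]. Vives [15] found a cube-root rate in a Gaussian model where actions are observed with noise. In our lower bound they are observed exactly. To our knowledge, no tight rate over all priors was known for conditional markets.

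The upper bounds use the *improvement principle* [5, 3]: a rational agent does at least as well as any rule she could imitate. We apply it to a stochastic gradient step, the trade that [17] suggests for a seller of one data point. The exponent $1/3$ also appears in Bach and Moulines's analysis of unaveraged stochastic gradient descent [4], where averaging improves it. Our main result is that no processing of the market's history can improve it here. The proof combines random rotations, a standard device in oracle complexity [12, 16], with a construction in which each trader's optimal trade conceals her gradient.

## 2 Markets with Bayesian Data Sellers

We first describe the market and its traders, and then give two convergence guarantees. All proofs are in the appendix.

### 2.1 The General Template

Let $\mathcal F$ be a separable real Hilbert space whose elements are evaluated by $f(x,y)=\langle f,\phi(x,y)\rangle$. Each covariate $x$ has a convex cost function $C_x:\mathcal F\to\mathbb R$. Define the nonnegative loss

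$$\ell(f;z)=C_x(f)-f(x,y)-\inf_{g\in\mathcal F}\,[C_x(g)-g(x,y)].$$

In this notation, the non-private mechanism of [17] is the following.

---

**Mechanism 1:** The conditional market [17]

1. The market opens at $f^0=0$.
2. For $t=1,\dots,T$, trader $t$ replaces $f^{t-1}$ by any $f^t\in\mathcal F$.
3. A test example $z$ is drawn, and trader $t$ is paid $\ell(f^{t-1};z)-\ell(f^t;z)$.

---

**Parameters.** The market has *price sensitivity* $\lambda$ if each $\nabla C_x$ is $\lambda$-Lipschitz. We measure this in the Hilbert norm, whereas [17] uses the $L_1$ norm. The market has *budget* $B$ if $\ell(0;z)\le B$ for all $z$. Since payments telescope, this says that their total never exceeds $B$. Both conditions are assumed throughout.

The distribution $P$ is drawn from an arbitrary common prior. We compete with a hypothesis $f_P^*$, depending measurably on $P$, that satisfies $\mathbb E\|f_P^*\|^2\le D^2$. For a random hypothesis $u$, write

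$$\operatorname{Exc}(u)=\mathbb E\,[R_P(u)-R_P(f_P^*)],\qquad S=\lambda D^2 .$$

**Traders.** Trader $t$ has information $\mathcal I_t$, which includes $f^{t-1}$ and her example $Z_t$. The example is *fresh*: given $P$ and $f^{t-1}$, it has law $P$. Given $P$, the test example has law $P$ and is independent of all traders' information.

A risk-neutral trader who trades once thus wants to minimize her posterior expectation of $R_P$. We call her *$\epsilon$-optimal* if

$$\mathbb E R_P(f^t)\le \mathbb E R_P(g)+\epsilon\quad\text{for every $\mathcal I_t$-measurable }g,$$

and *optimal* if $\epsilon=0$. The slack covers markets in which no best trade exists. The upper bounds allow traders to have further information. The lower bound uses the *full-history* model $\mathcal I_t=\sigma(f^1,\dots,f^{t-1},Z_t)$.

**Example: kernel logistic regression.** Let $y\in\{\pm1\}$ and $f(x,y)=y\,g(x)$, where $g$ lies in the RKHS of a kernel with $k(x,x)\le1$. The cost $C_x(f)=\log(e^{g(x)}+e^{-g(x)})$ gives logistic loss, with $\lambda=1$ and $B=\log2$.

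**Example: least squares with vector labels.** Let $x$ be an orthogonal projection on $\mathcal F$, and let $y\in\mathcal F$ satisfy $\|y\|^2\le 2B/\lambda$. Take $C_x(f)=\frac\lambda2\|xf\|^2$ and $\phi(x,y)=\lambda xy$. Then $\ell(f;z)=\frac\lambda2\|x(f-y)\|^2$, and traders are paid for reducing the squared error $\frac\lambda2\|xf-y\|^2$. We call this a *least-squares market*.

### 2.2 Convergence for Every Prior

**Theorem 1.** *For every prior, $\epsilon$-optimal traders achieve*

$$\operatorname{Exc}(f^T)\le 2\left(\frac{S^2B}{T}\right)^{1/3}+2\,(S^2B\epsilon)^{1/4}+\epsilon .$$

The reason is that a trader's example comes from the distribution on which she will be scored. It therefore gives her an unbiased estimate of the gradient of the true risk. If the excess risk is $\delta$, then shrinking the hypothesis and taking one gradient step earns her order $\delta^4$. Her actual trade earns at least as much, up to $\epsilon$.

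By taking $D$ large, we see that optimal traders satisfy $\mathbb E R_P(f^T)\to\mathbb E\inf_f R_P(f)$. No assumption relating $P$ to $\mathcal F$ is needed.

**The role of price sensitivity.** Without smoothness, the herds of [6] return. Take $\ell(f;x)=|f-x|$ for $f\in\mathbb R$ and $x\in\{\pm1\}$. Let $P(x=1)$ equal $2/3$ with prior probability $0.9$, and $1/3$ otherwise. After either observation the best trade is $f=1$, so nothing is ever revealed.

### 2.3 Known Covariate Distributions

With all $T$ examples in hand, averaged stochastic gradient descent has excess risk $O(\sqrt{SB/T}+S/T)$ against any hypothesis of norm at most $D$ and risk at most $B$ [14]. The market matches this when the traders know the expected cost function.

**Theorem 2.** *Suppose that the law of $x$ is the same under every $P$, or that $C_x$ does not depend on $x$. Then optimal traders achieve $\operatorname{Exc}(f^T)\le\sqrt{2SB/T}$.*

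In this case the market state determines a posterior mean, and a posterior mean is at least as accurate as a running average.

## 3 Hiding Data Inside Trades

One might expect the full history to restore the rate $T^{-1/2}$. A trade has as many coordinates as a gradient, so later traders could hope to recover the earlier gradients and average them.

To defeat this, we use a risk with many flat directions and many steep ones, and we conceal which are which. Each example supplies two useful vectors. One is a gradient, whose noise is mostly steep and hence costly to trade on. The other is a weak hint, whose noise is mostly flat and hence cheap. A trader uses both and publishes only a combination of them. The noise in her hint then drowns out her gradient.

### 3.1 Construction and Tools

Fix $\lambda,B,D,T$ and set

$$\sigma^2=\frac BS,\qquad \mu=\min\Big\{\frac12,\ \sigma^2,\ \frac1{22}\Big(\frac{\sigma^2}T\Big)^{1/3}\Big\},\qquad \nu=\frac\mu{1-\mu},\qquad \beta=\frac{\sqrt\mu}\sigma,\qquad \kappa=16\nu\beta .$$

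Since $\nu\le2\mu$, we have

$$T\kappa^2\le 1024\,T\mu^3/\sigma^2<1/10. \tag{2}$$

We build a least-squares market of price sensitivity $1$ and rescale it at the end.

Let $M=T^2$ and $\Omega=\{\pm1\}^{M\times3}$. Let $V$ be the space of functions $\Omega\to\mathbb R^2$, with $\langle v,w\rangle$ the average of $v(\omega)\cdot w(\omega)$ over $\Omega$. A *seed* $\xi=(j,s_1,s_2)$ is uniform on $[M]\times\{\pm1\}^2$. It defines three sign functions on $\Omega$,

$$\rho=s_1\omega_{j,1},\qquad \zeta=s_2\omega_{j,2},\qquad \eta=\omega_{j,3},$$

and a pointwise orthonormal pair

$$h=(\sqrt\mu\,\rho,\ \sqrt{1-\mu}),\qquad h^\perp=(\sqrt{1-\mu},\ -\sqrt\mu\,\rho).$$

The seed's projection and label are given pointwise by

$$x_\xi v=(h\cdot v)\,h,\qquad y_\xi=(\sqrt\mu\,\rho+\sigma\zeta)\,h+\sigma(\kappa+\eta)\,h^\perp .$$

The last term is the hint. It lies in the kernel of $x_\xi$, so it carries information without affecting payments.

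Let $A=\operatorname{diag}(\mu,1-\mu)$ act pointwise, let $\|v\|_A^2=\langle v,Av\rangle$, and let $\theta^*$ be the constant function $(1,0)$. Averaging over $s_1,s_2$ gives

$$\mathbb E_\xi\, x_\xi=A,\qquad \mathbb E_\xi\, x_\xi y_\xi=A\theta^* . \tag{3}$$

**The prior.** Take $\mathcal F=V\oplus\mathbb R^M$ and $\tau^2=\min\{1/M,\ \sigma^2/(2T)\}$. Nature draws a Haar-random orthogonal map $U$ of $V$ and an independent uniform $\chi\in\{\pm1\}^M$. An example from $P$ is produced by drawing a seed and setting

$$x=Ux_\xi U^{-1}\oplus e_je_j^\top,\qquad y=Uy_\xi\oplus\tau\chi_je_j .$$

The second summand is a *tag*, which lets traders detect a repeated index $j$. By (3), the risk minimizer is $f_P^*=(U\theta^*,\tau\chi)$, and

$$R_P(v,w)-R_P(f^*_P)=\tfrac12\|U^{-1}v-\theta^*\|_A^2+\tfrac1{2M}\|w-\tau\chi\|^2 . \tag{4}$$

This is a strongly convex quadratic, so optimal trades exist and are almost surely unique.

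Write $j_t,x_t,y_t$ for the index, unrotated projection and unrotated label of trader $t$'s seed. Let $G_t$ be the event that $j_1,\dots,j_t$ are distinct.

**Tool 1: Bayesian trades as projections.** Put $\theta_0=0$. On $G_t$, define $\theta_t$ to be the point closest to $\theta^*$, in the norm $\|\cdot\|_A$, of the subspace

$$W_t=\operatorname{span}\{\theta_1,\dots,\theta_{t-1},\ x_t\theta_1,\dots,x_t\theta_{t-1},\ y_t,\ x_ty_t\}.$$

The rotation $U$ makes this recursion an exact description of the market.

**Lemma 1.** *With optimal traders and full history, the $V$-component of $f^t$ equals $U\theta_t$ almost surely on $G_t$.*

**Tool 2: A direction orthogonal to every trade.** Each $\theta_t$ contains a definite amount of fresh hint noise $\eta_t$. We can therefore make $\theta^*$ orthogonal to the whole history by subtracting small multiples of these noises. If the total correction is small, the history must be far from $\theta^*$.

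**Lemma 2.** *On $G_T$, we have $\|\theta_t-\theta^*\|_A^2\ge\frac34\mu$ for all $t\le T$.*

### 3.2 Results

**Theorem 3.** *For all $\lambda,B,D>0$ and $T\ge1$, there is a finite-dimensional least-squares market with price sensitivity $\lambda$ and budget $B$, and a prior whose risk minimizers $f_P^*$ have norm at most $D$, such that optimal traders with full history have*

$$\operatorname{Exc}(f^T)\ge\frac1{250}\min\Big\{S,\ B,\ \Big(\frac{S^2B}T\Big)^{1/3}\Big\}.$$

*On the same instance, minimum-norm least squares on the $T$ pooled examples has excess risk at most $4B/T$.*

Optimal traders do at least as well as $f^0$, whose excess over a risk minimizer is at most $\min\{B,S/2\}$. Theorems 1 and 3 therefore determine the worst-case excess risk, over markets and priors with these parameters, to be

$$\Theta\Big(\min\Big\{S,\ B,\ (S^2B/T)^{1/3}\Big\}\Big).$$

**Post-processing does not help.** Every function of $f^1,\dots,f^T$ is available to trader $T$. The lower bound thus applies to any hypothesis the firm computes from the history, even if it knows the prior.

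**One prior for all horizons.** The instance in Theorem 3 depends on $T$. Removing this dependence costs only logarithmic factors.

**Corollary 1.** *There is an infinite-dimensional least-squares market with $\lambda=B=1$, and a prior with risk minimizers of norm at most $1$, on which optimal traders with full history have $\operatorname{Exc}(f^T)=\Omega(T^{-1/3}/\log^2T)$ for all $T\ge2$.*

## Discussion

For smooth, bounded-budget markets with one-time Bayesian traders, we have shown the following.

- **A fixed budget buys consistency.** Optimal traders with fresh examples drive the expected risk to its infimum under every prior.
- **Conditioning can be expensive.** At unit parameters, the market may need order $\delta^{-3}$ sellers to reach excess risk $\delta$, on a problem that $O(\delta^{-1})$ pooled examples solve.
- **Knowing the covariate distribution helps.** If it is public, $O(\delta^{-2})$ sellers always suffice.

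Our lower bound uses vector labels, dimension exponential in $T^2$, and a highly symmetric prior. It does not decide whether Theorem 1 is tight for scalar labels, as in kernel logistic regression. We have also not treated traders who return, or the private mechanism of [17], which limits trade sizes and perturbs prices.

## Appendix A: Proofs for Section 2

A function $F$ with $\lambda$-Lipschitz gradient satisfies

$$F(f+g)\le F(f)+\langle\nabla F(f),g\rangle+\tfrac\lambda2\|g\|^2. \tag{5}$$

If $F\ge0$, taking $g=-\nabla F(f)/\lambda$ gives the standard bound

$$\|\nabla F(f)\|^2\le2\lambda F(f). \tag{6}$$

Both apply to $\ell(\cdot\,;z)$ and to $R_P$, and $\nabla R_P=\mathbb E_{z\sim P}\nabla\ell(\cdot\,;z)$.

**Lemma 3.** *Let $u$ be a random hypothesis with $\mathbb ER_P(u)\le\mathbb ER_P(su)$ for all $s\in[0,1]$. Then $\operatorname{Exc}(u)\le D\,(\mathbb E\|\nabla R_P(u)\|^2)^{1/2}$.*

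*Proof.* Taking $s=0$ shows $\mathbb ER_P(u)\le B$. For $s<1$, two uses of convexity give

$$R_P(su)+(1-s)\langle\nabla R_P(su),f_P^*\rangle\le R_P\big(su+(1-s)f_P^*\big)\le sR_P(u)+(1-s)R_P(f_P^*).$$

Take expectations, use the hypothesis, and divide by $1-s$:

$$\operatorname{Exc}(u)\le-\mathbb E\langle\nabla R_P(su),f_P^*\rangle\le D\,(\mathbb E\|\nabla R_P(su)\|^2)^{1/2}.$$

By (6) and convexity, $\|\nabla R_P(su)\|^2\le2\lambda(B+R_P(u))$. Dominated convergence lets us send $s\to1$. ∎

**Proof of Theorem 1.** Write $\Delta_t=\operatorname{Exc}(f^t)$ and $K=4S^2B$. Each $\mathbb ER_P(f^t)$ is at most $B+\epsilon$, because the trader could choose $0$.

By dominated convergence, $s\mapsto\mathbb ER_P(sf^{t-1})$ is continuous on $[0,1]$. Let $s^*$ minimize it, and put

$$u=s^*f^{t-1},\qquad \delta_t=\operatorname{Exc}(u),\qquad \gamma^2=\mathbb E\|\nabla R_P(u)\|^2 .$$

Then $\delta_t\le\Delta_{t-1}$ and $\mathbb ER_P(u)\le B$. Lemma 3 gives $\delta_t\le D\gamma$.

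Since $Z_t$ is fresh,

$$\mathbb E\langle\nabla R_P(u),\nabla\ell(u;Z_t)\rangle=\gamma^2,\qquad \mathbb E\|\nabla\ell(u;Z_t)\|^2\le2\lambda B,$$

where the second bound uses (6). Trader $t$ could choose $u-\alpha\nabla\ell(u;Z_t)$ with $\alpha=\gamma^2/(2\lambda^2B)$. By (5) and $\epsilon$-optimality,

$$\Delta_t\le\delta_t-\alpha\gamma^2+\lambda^2B\alpha^2+\epsilon\le\delta_t-\frac{\max\{\delta_t,0\}^4}K+\epsilon . \tag{7}$$

Let $a=(2K\epsilon)^{1/4}\le2(S^2B\epsilon)^{1/4}$. If $\Delta_T\le a+\epsilon$, we are done.

Whenever $\Delta_t>a+\epsilon$, inequality (7) gives $\delta_t>a$, and hence

$$0<\Delta_t\le\delta_t\Big(1-\frac{\delta_t^3}{2K}\Big).$$

It follows that $\Delta_{t-1}\ge\delta_t>a+\epsilon$, and that

$$\Delta_t^{-3}\ge\delta_t^{-3}+\frac3{2K}\ge\Delta_{t-1}^{-3}+\frac3{2K}.$$

So if $\Delta_T>a+\epsilon$, this inequality holds for every $t\le T$. Summing gives $\Delta_T\le(2K/(3T))^{1/3}\le2(S^2B/T)^{1/3}$. ∎

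**Proof of Theorem 2.** Let $\psi(z)=-\nabla\ell(0;z)$ and $m_P=\mathbb E_{z\sim P}\,\psi(z)$. By (6), $\|\psi\|^2\le2\lambda B$. We have

$$\nabla R_P(f)=\Gamma(f)-m_P,\qquad \Gamma(f)=\mathbb E_x[\nabla C_x(f)-\nabla C_x(0)],$$

and by assumption $\Gamma$ does not depend on $P$.

Let $g=\mathbb E[\nabla R_P(f^t)\mid\mathcal I_t]$. By (5), choosing $f^t-g/\lambda$ would lower the expected risk by at least $\mathbb E\|g\|^2/(2\lambda)$. Optimality forces $g=0$, so $\Gamma(f^t)=\mathbb E[m_P\mid\mathcal I_t]$.

Put $q_t=\mathbb E\|\Gamma(f^t)-m_P\|^2$. The conditional mean is at least as accurate as the $\mathcal I_t$-measurable estimate $(1-\frac1t)\Gamma(f^{t-1})+\frac1t\psi(Z_t)$. Freshness removes the cross term in the error of that estimate, so

$$q_t\le\Big(1-\frac1t\Big)^2q_{t-1}+\frac{2\lambda B}{t^2}.$$

By induction, $\mathbb E\|\nabla R_P(f^t)\|^2=q_t\le2\lambda B/t$. Lemma 3 applies to $f^T$ by optimality, and gives the result. ∎

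## Appendix B: Proofs for Section 3

**Proof of Lemma 1.** By (4), a trader optimizes her two components separately.

*Step 1: trader $t$ knows whether $G_t$ holds.* Her tag component is $\tau\,\mathbb E[\chi\mid\mathcal I_t]$. We claim that it equals $\tau\chi_j$ at each $j\in\{j_1,\dots,j_t\}$ and is zero elsewhere. Inductively, she reads this set and its signs from $f^{t-1}$ and $Z_t$. Her information is a function of $Z_1,\dots,Z_t$, given which the remaining signs are uniform. This proves the claim. The event $G_t$ holds exactly when the set has size $t$.

*Step 2: on $G_t$ she can choose $U\theta_t$.* Assume the lemma for earlier rounds. Consider two seed sequences, each with distinct indices. A signed permutation of the coordinates of $\Omega$ carries the functions $(\rho_i,\zeta_i,\eta_i)_{i\le t}$ of one to those of the other. The induced isometry of $V$ fixes $\theta^*$, commutes with $A$, and carries each $x_i$ and $y_i$ to its counterpart. Hence it does the same for each $\theta_i$.

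So $\theta_t$ is a linear combination of the listed generators of $W_t$, with coefficients that can be chosen independently of the seeds. The trader sees

$$U\theta_1,\dots,U\theta_{t-1},\qquad Ux_tU^{-1},\qquad Uy_t . \tag{8}$$

From these she can compute the image under $U$ of every generator, and therefore $U\theta_t$.

*Step 3: she cannot do better.* Condition on $\chi$ and on seeds in $G_t$, so that $U$ is still Haar distributed. Her observations depend on $U$ only through (8).

Let $J$ be the orthogonal map that is the identity on $W_t$ and minus the identity on $W_t^\perp$, in the ordinary inner product of $V$. The orthogonal projection $x_t$ preserves $W_t$, so it commutes with $J$. Replacing $U$ by $UJ$ thus preserves both Haar measure and the list (8).

Let $v$ be the $V$-component chosen by any strategy, and put $w=U^{-1}v$. The replacement leaves $v$ unchanged and turns $w$ into $Jw$. Therefore

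$$\mathbb E\|w-\theta^*\|_A^2=\tfrac12\,\mathbb E\big[\|w-\theta^*\|_A^2+\|Jw-\theta^*\|_A^2\big]\ge\mathbb E\Big\|\frac{w+Jw}2-\theta^*\Big\|_A^2\ge\|\theta_t-\theta^*\|_A^2,$$

since $(w+Jw)/2\in W_t$. So $U\theta_t$ is optimal on $G_t$, and uniqueness finishes the induction. ∎

**Proof of Lemma 2.** Fix seeds in $G_T$. The functions $(\rho_t,\zeta_t,\eta_t)_{t\le T}$ are then independent uniform signs on $\Omega$.

*Step 1: change of coordinates.* Represent $v=(v_1,v_2)$ by $(p,r)=(v_1,v_2/\sqrt\nu)$. For the rest of this proof, norms and inner products are the standard averaged ones in the coordinates $(p,r)$. Then $\|v\|_A^2=\mu\|(p,r)\|^2$, the target is still $\theta^*=(1,0)$, and $\theta_t$ is its orthogonal projection onto $W_t$.

In these coordinates, $h$ is a constant multiple of $(\nu\rho,1)$ and $h^\perp$ is a constant multiple of $(1,-\rho)$. The scalar $h\cdot v$ in the definition of $x_\xi$ equals $\sqrt\mu\,(\rho p+r)$.

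Let $H_t=\operatorname{span}\{\theta_1,\dots,\theta_t\}$, whose elements depend only on the signs of rounds $1,\dots,t$. Then $W_t$ is spanned by $H_{t-1}$, $X_tH_{t-1}$, $g_t$ and $a_t$, where

$$X_t(p,r)=(\rho_tp+r)(\nu\rho_t,1),\qquad g_t=(\beta\rho_t+\zeta_t)(\nu\rho_t,1),\qquad a_t=(\kappa+\eta_t)(1,-\rho_t).$$

Here $g_t$ is proportional to $x_ty_t$, and $a_t$ to the hint $y_t-x_ty_t$. Write

$$\theta_t=v+X_tv'+c_tg_t+b_ta_t\qquad(v,v'\in H_{t-1}),$$

and let $d_t=\|\theta^*-\theta_t\|^2$, so that $d_0=1$. We must show $d_t\ge3/4$.

*Step 2: the two coefficients.* Since $\theta_t$ is an orthogonal projection and $\theta_{t-1}\in W_t$,

$$\|\theta_t\|^2=1-d_t,\qquad\langle\theta^*-\theta_t,\theta^*\rangle=d_t,\qquad\|\theta_t-\theta_{t-1}\|^2=d_{t-1}-d_t .$$

The part of $\theta_t-\theta_{t-1}$ that is odd in $\zeta_t$ is $c_t\zeta_t(\nu\rho_t,1)$. Hence

$$c_t^2\le d_{t-1}-d_t. \tag{9}$$

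The part of $\theta_t$ that is odd in $\eta_t$ is $b_t\eta_t(1,-\rho_t)$. Hence

$$0=\langle\theta^*-\theta_t,a_t\rangle=\kappa\big(d_t+\langle\theta_t,(0,\rho_t)\rangle\big)-2b_t .$$

By Cauchy–Schwarz, $2b_t\ge\kappa(d_t-\sqrt{1-d_t})$. In particular,

$$d_t\ge3/4\quad\Longrightarrow\quad b_t\ge\kappa/8. \tag{10}$$

*Step 3: the orthogonal direction.* We prove by induction that $d_t\ge3/4$ and that

$$n_t=\Big(1-\sum_{i\le t}\pi_i\eta_i,\ 0\Big),\qquad \pi_i=\kappa+\frac{\nu\beta\,c_i}{b_i},$$

is orthogonal to $H_t$. This is clear for $t=0$. Assume it through round $t-1$. Independence of the signs gives the following inner products.

| | $H_{t-1}$ and $X_tH_{t-1}$ | $g_t$ | $a_t$ |
|---|---|---|---|
| $n_{t-1}$ | $0$ | $\nu\beta$ | $\kappa$ |
| $(\eta_t,0)$ | $0$ | $0$ | $1$ |
| $(0,\zeta_t)$ | $0$ | $1$ | $0$ |

For the top-left entry, note that the first coordinate of $X_t(p,r)$ is $\nu p+\nu\rho_tr$. Thus $\langle n_{t-1},X_t(p,r)\rangle=\nu\langle n_{t-1},(p,r)\rangle=0$ for $(p,r)\in H_{t-1}$.

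By the table, the vector

$$n'=n_{t-1}-\kappa(\eta_t,0)-\nu\beta(0,\zeta_t)$$

is orthogonal to $W_t$. So $\langle n',\theta^*-\theta_t\rangle=1$, which gives $d_t\ge1/\|n'\|^2$.

For $i<t$, (10) and $\kappa=16\nu\beta$ give $|\pi_i|\le\kappa+|c_i|/2$. By (9), $\sum_{i<t}c_i^2\le1-d_{t-1}\le1/4$. Using (2),

$$\|n'\|^2=1+\sum_{i<t}\pi_i^2+\kappa^2+\nu^2\beta^2\le1+2t\kappa^2+\frac12\sum_{i<t}c_i^2\le1+\frac15+\frac18<\frac43 .$$

Therefore $d_t\ge3/4$. By (10), $b_t>0$, so $\pi_t$ is defined. The table shows that $n_t$ is orthogonal to $H_{t-1}$ and that

$$\langle n_t,\theta_t\rangle=c_t\nu\beta+b_t(\kappa-\pi_t)=0 .$$

This completes the induction. ∎

**Proof of Theorem 3.** *The market.* We have $\Pr[G_T]\ge1-\binom T2/M\ge1/2$. The excess in (4) is nonnegative, so Lemmas 1 and 2 give

$$\operatorname{Exc}(f^T)\ge\frac12\cdot\frac12\cdot\frac{3\mu}4=\frac{3\mu}{16}.$$

In the construction,

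$$\|f_P^*\|^2=1+M\tau^2\le2,\qquad \|y\|^2=\mu+\sigma^2+\sigma^2(1+\kappa^2)+\tau^2\le4\sigma^2 .$$

Now multiply the labels by $D/\sqrt2$ and the loss by $\lambda$. The price sensitivity becomes $\lambda$, the minimizers have norm at most $D$, and $\|y\|^2\le2D^2\sigma^2=2B/\lambda$. Optimal trades scale with the labels, so excess risks are multiplied by $S/2$. The excess risk is then at least

$$\frac{3S\mu}{32}\ge\frac3{704}\min\big\{S,\ B,\ (S^2B/T)^{1/3}\big\},$$

and $3/704>1/250$.

*The pooled data.* Work before rescaling. Minimum-norm least squares is equivariant under $U$, so we may take $U=I$. The $V$-component then separates over $\omega\in\Omega$.

At each $\omega$ we have a regression in $\mathbb R^2$ with equally likely covariates $h_\pm=(\pm\sqrt\mu,\sqrt{1-\mu})$ and independent noise $\pm\sigma$. The $T$ observations are independent even when indices repeat, because each seed has its own signs $s_1,s_2$. Note that $A=\frac12(h_+h_+^\top+h_-h_-^\top)$.

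Let $N_\pm$ count the two covariates. If both counts are positive, the fitted value at $h_\pm$ is a group mean, with mean squared error $\sigma^2/N_\pm$. Also

$$\mathbb E\Big[\frac1{N_\pm};\,N_\pm\ge1\Big]\le2\,\mathbb E\frac1{N_\pm+1}\le\frac4T .$$

So this case contributes at most $4\sigma^2/T$ to the expected squared $A$-error.

One count vanishes with probability $2^{1-T}\le1/T$. The estimate then has length at most $\sqrt\mu+\sigma$, so its $A$-error is at most $2\sqrt\mu+\sigma\le3\sigma$. This case contributes at most $9\sigma^2/T$.

The tag term in (4) is at most $\tau^2/2\le\sigma^2/(4T)$. The excess risk is therefore at most $(\frac{13}2+\frac14)\sigma^2/T$, which is below $4B/T$ after rescaling. ∎

**Proof of Corollary 1.** For each $k\ge1$, take the instance of Theorem 3 with $\lambda=1$, $B=D^2=1/(2k^2)$ and horizon $2^k$. Form the Hilbert direct sum, with priors and examples independent across blocks. Since $\sum_k1/(2k^2)<1$, it has the stated parameters.

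In one block before rescaling, an optimal trade $(v,w)$ has $\mathbb E\|U^{-1}v-\theta^*\|_A^2\le\mu$, because the trader could choose $v=0$. Since $A\succeq\mu I$, this gives $\mathbb E\|v\|^2\le4$. Also $\|w\|^2\le1$. After rescaling, the blockwise optimal trades thus have summable second moments, and they form an element of the direct sum almost surely.

The loss is additive across blocks. By induction on $t$, the blocks remain independent and each evolves as it would alone. Each block's excess risk is nonnegative, and it is nonincreasing in $t$ because a trader may decline to trade. The block $k=\lceil\log_2T\rceil$ therefore gives

$$\operatorname{Exc}(f^T)\ge\frac{2^{-k/3}}{500\,k^2}=\Omega\Big(\frac{T^{-1/3}}{\log^2T}\Big). \qquad ∎$$
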